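# Approximation Error of Set-Dependent Aggregation: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that scores items one at a time cannot let the offered set change its preferences. Set-dependent aggregation lifts this restriction. The main theorem of Rosenfeld, Oshiba and Singer quantifies the gain: the approximation error splits over regions of choice sets, at a price of five score functions per region.

We give a short, self-contained proof of their inequality, by writing down one aggregator and checking it set by set. With free set-dependent weights we obtain the theorem as stated, at a lower price. For a fixed aggregation mechanism, the theorem as stated is false, already for Tversky's model with a linear base class and noiseless choices. In that case we prove the same inequality with the price charged per set, under continuity and identifiability conditions. Examples show that none of these three changes can be omitted.

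## 1 Introduction

What people pick depends on what else they are shown. In the standard model of choice prediction, a user sees a set $s$ from the collection $\mathcal S$ of nonempty sets of at most $n$ items of $\mathcal X$, and picks some $y\in s$. The pair $(s,y)$ follows a distribution $D$, and the task is to predict $y$ from $s$.

Maximizing an item score $f(x)$ forces the *Independence of Irrelevant Alternatives* (IIA) [4]: deleting a losing item never changes the winner. Rosenfeld, Oshiba and Singer [7] avoid IIA by aggregating $\ell$ scores in a way that depends on $s$. Their Theorem 1 bounds the best error of an aggregator by a sum of errors of individual scores, each on its own region of $\mathcal S$.

Most of their proof is spent keeping the scores of one region from affecting the others. Our observation is that this is unnecessary. If a correction favors the *most likely* choice from its set, then it is also optimal on every non-violating set that it affects. This gives the following results.

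- **A direct proof.** The inequality follows from one explicit formula and one limit. There is no induction over function classes, and no lemma is imported from [7] or [1].
- **The stated budget for free weights.** When the weights are arbitrary set functions, one score per region is enough.
- **The correct budget for fixed mechanisms.** The appendix of [7] claims a constant number of scores per region for every scale-invariant mechanism with a triple basis. We do not prove that claim, because it is false. We prove that five scores per *set* suffice, and that the number of scores must grow with the number of sets.

**Paper organization.** Sec. 1.1 discusses earlier work and Sec. 2 fixes the model. Sec. 3 states the upper bound (Sec. 3.1) and the counterexample (Sec. 3.2), and Sec. 4 concludes. Appendix A proves the upper bound. Appendix B, on which it does not depend, proves the lower bounds.

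### 1.1 Related material

The closest work is [7]. We refer throughout to its arXiv version, and make no claim about the later conference version. The inequality, the network class, and the idea of approximating indicators with saturated units come from there. We know of no other proof or correction of the theorem. Other work on the expressivity of context-dependent predictors concerns different architectures [6, 10, 11].

Triple bases are due to Ambrus and Rozen [1], as are their extension to sets and the constant five. They rationalize deterministic choice by stacking triple bases at separated scales, one per violation. Our aggregator is a closed form of their construction, with the geometric weights familiar from writing decision lists as threshold functions. What we add is the set-by-set comparison under noisy choice, a network that singles out an item even when it is not top-ranked, and the lower bounds.

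Using a different score on each region, as we do for free weights, is the idea of multiple rationales [2]. The use of o-minimality to limit sigmoidal networks follows [5].

## 2 Model

Let $F=(f_1,\dots,f_\ell)$ be item scores. An aggregator of dimension $\ell$ combines them into a score $g(x,s)$ and predicts the maximizer over $x\in s$. Ties are left unspecified in [7]. We count a tie for the maximum as an error, for aggregators and item scores alike. There are two kinds of aggregator class $\mathcal G$.

**Free weights.** Here $g(x,s)=\langle w(s),F(x)\rangle$, with $w:\mathcal S\to\mathbb R^\ell$ unrestricted. This is Eq. (1) of [7], and it is contained in their combined model, Eq. (3).

**Fixed mechanisms.** Here one function $M(t,A)$, defined for finite $A\subset\mathbb R$ and $t\in A$, is given in advance, and

$$g_F(x,s)=\sum_{i=1}^{\ell}M\big(f_i(x),f_i(s)\big),\qquad f_i(s)=\{f_i(x'):x'\in s\}.\tag{1}$$

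We require two properties.

- *Consistency:* $M(\cdot,A)$ is strictly increasing on $A$.
- *Scale invariance:* $M(\alpha t,\alpha A)=\Phi(\alpha)M(t,A)$ for all $\alpha>0$, where $\Phi$ is an odd bijection of $\mathbb R$.

This is the additive, scale-invariant setting of [1], which the appendix of [7] adopts. Consistency makes $\Phi$ positive on $(0,\infty)$, so $\Phi$ maps $(0,\infty)$ onto itself.

We call $M$ *continuous* if $M(t_1,\{t_1,\dots,t_r\})$ is continuous in $(t_1,\dots,t_r)$ for every $r$. The proof in [7] uses this property tacitly, when it passes from approximate scores to approximate indifference.

**Definition 1 (Triple basis [1]).** A list $\mathbf u=(u_1,\dots,u_k)$ of scores on $\{1,2,3\}$ is a *triple basis* with *gap* $\gamma>0$ if
$$g_{\mathbf u}(1,\{1,2\})-g_{\mathbf u}(2,\{1,2\})=\gamma$$
and $g_{\mathbf u}(\cdot,I)$ is constant on every other nonempty $I\subseteq\{1,2,3\}$.

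### 2.1 Score functions

Fix a base class $\mathcal F$ of item scores. As in [7], aggregators draw their scores from the class $\mathcal F_+$ of functions $a(b(x),b'(x))$ with $b,b'\in\mathcal F$. Here $a$ is a network with two hidden layers of two sigmoidal units each and an affine output. We take the activation $\sigma(t)=1/(1+e^{-t})$.

The class $\mathcal F_+$ contains the constants. For each $f\in\mathcal F$ it also contains $\sigma\circ\sigma\circ f$, which makes the same predictions as $f$.

## 3 Theoretical Analysis

Write $\varepsilon(g)$ for the probability that $g$ errs, $\varepsilon(g\mid A)$ for this probability given $s\in A$, and $p_A=\Pr(s\in A)$. A star denotes the infimum over a class. Terms with $p_A=0$ are zero, and all objects are assumed measurable.

### 3.1 Approximation Error

Let $c$ be a choice function such that $c(s)$ is a most likely value of $y$ given $s$. For noiseless choice this says $y=c(s)$.

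**Definition 2 (Violation [1, 7]).** A set $s$ is *violating* if some $s'\supset s$ has $c(s')\in s$ and $c(s')\ne c(s)$. The violating sets form $V$, and $U=\mathcal S\setminus V$.

**Definition 3 (Separation [7]).** A score $b$ *separates* $s$ if $b(x)>b(x')$ whenever $x\in s$ and $x'\notin s$. The *region* $\Omega_b$ consists of the violating sets that $b$ separates, and $\Omega_B=\bigcup_{b\in B}\Omega_b$.

The sets that $b$ separates are nested, so $|\Omega_b|\le n$.

**Definition 4 (Identifiability).** A score *singles out* $z$ in $T$ if no other item of $T$ has the same score as $z$. The choice from $T$ is *identifiable* if it is noiseless, or if some $f\in\mathcal F$ singles out $c(T)$ in $T$.

Identifiability is automatic when some score in $\mathcal F$ has no ties on $T$. In particular, it holds for the linear class on distinct feature vectors.

**Theorem 1.** *Let $\mathcal G$ be the class of aggregators of dimension $\ell$ over $\mathcal F_+$, and let $B\subseteq\mathcal F$ be finite. Then*

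$$\varepsilon^*(\mathcal G)\;\le\;p_U\,\varepsilon^*(\mathcal F_+\mid U)+\sum_{b\in B}p_{\Omega_b}\,\varepsilon^*(\mathcal F\mid\Omega_b)+p_{V\setminus\Omega_B}\tag{2}$$

*in each of the following cases.*

1. ***Free weights:*** *$\ell\ge|B|+1$.*
2. ***Fixed mechanism:*** *$M$ is continuous and has a triple basis of size $k$, the choices from sets in $\Omega_B$ are identifiable, and $\ell\ge k|\Omega_B|+1$. One can always take $k\le5$.*

*The same holds if each $\Omega_b$ is replaced throughout by any subfamily.*

Minimizing over $B$ gives the form of the bound in the appendix of [7]. The form in their main text follows from $\varepsilon^*(\mathcal F_+\mid U)\le\varepsilon^*(\mathcal F\mid U)$. Their budget is $|B|\le(\ell-1)/k$, with $k=5$ in the main text. Case 1 improves on it. Case 2 compares with it as follows.

**Corollary 1.** *Assume the conditions of case 2 on $M$ and on the choices. If each $b$ is used with one threshold, so that its region has at most one set, then Eq. (2) holds for $|B|\le(\ell-1)/k$. For the full regions of Definition 3, it holds for $|B|\le(\ell-1)/(kn)$.*

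To prove case 2, we start from a good score for $U$. For each targeted set $T$, we give $c(T)$ a bonus on all subsets of $T$, with larger bonuses for smaller $T$. A targeted set then follows its own bonus. On a non-violating set, every bonus goes to the most likely choice.

### 3.2 Limits of the Bound

A single region can be a long chain of violating sets interleaved with non-violating ones. Let $\mathcal X=\{0,1,\dots,2N\}\subset\mathbb R$ and $n=2N+1$, and let $\mathcal F$ be the linear functions. Put $s_j=\{0,\dots,j\}$, and define

$$c(s_j)=j\ \text{ for odd }j,\qquad c(s)=\min s\ \text{ for every other set }s.$$

Draw $s$ uniformly from $s_1,\dots,s_{2N}$, and let $y=c(s)$. We consider two mechanisms:

$$M_1(t,A)=t\,(\max A-\min A),\qquad M_2(t,A)=t\,\big(1+\mathbf 1\{0\in A,\ |A|\le3\}\big).$$

The first is continuous. It is Tversky's model [8], one of those listed in Claim 1 of [7].

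**Theorem 2.** *Both mechanisms are consistent and scale-invariant, and both have triple bases of size at most five. In the instance above, the right side of Eq. (2) is zero for some $B$ with $|B|=1$. However:*

1. *For $M_1$ with scores from $\mathcal F_+$, we have $\varepsilon^*(\mathcal G)\ge\frac12-C_\ell/N$, where $C_\ell$ depends only on $\ell$.*
2. *For $M_2$ with arbitrary scores, we have $\varepsilon^*(\mathcal G)\ge\frac12-\ell/N$.*

The budget in [7] would give zero error at $\ell=6$. In fact, for every fixed $\ell$ the error tends to $\frac12$, which the single score $-x$ already achieves. Part 2 shows that enlarging $\mathcal F_+$ cannot repair the statement. Appendix B.2 shows that neither continuity nor identifiability can be deleted from Theorem 1, however large $\ell$ is.

## 4 Conclusions

The error decomposition holds because a correction toward the most likely choice cannot hurt a non-violating set. This replaces the isolation of regions with a comparison on individual sets. Free weights can recognize a whole region at once, while a fixed mechanism may have to pay for each of its sets. It would be interesting to know which conditions on a region restore a constant price.

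## Appendix A. Approximation Error

### A.1 Triple bases

We use three facts about triple bases. They originate in [1], and we prove them here.

**Any gap is available.** Multiplying all scores by $\alpha>0$ preserves a triple basis and multiplies its gap by $\Phi(\alpha)$, which can be any positive number.

**Five scores suffice.** For a score $u$ on $\{1,2,3\}$, let $d(u)\in\mathbb R^5$ list the differences of $g_u$ within sets: one for each pair, starting with $\{1,2\}$, and two for the triple. Definition 1 says that $\sum_i d(u_i)=(\gamma,0,0,0,0)$. By Carathéodory's theorem, a positive combination of vectors in $\mathbb R^5$ is a positive combination of at most five of them. Since $d(\alpha u)=\Phi(\alpha)d(u)$, rescaling those scores absorbs the coefficients.

**A triple basis gives a bonus.** For $z\in T\in\mathcal S$, let $\pi=\pi_{z,T}$ send $z$ to $1$, the rest of $T$ to $2$, and $\mathcal X\setminus T$ to $3$. By Eq. (1), the $k$ scores $u_i\circ\pi$ together contribute

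$$g_{\mathbf u}(\pi(x),\pi(s))=\gamma\,\mathbf 1\{x=z,\ s\subseteq T\}+(\text{a term depending only on }s).\tag{3}$$

Indeed, if $\pi(s)=\{1,2\}$, this is the definition of the gap. Otherwise both the left side and the indicator are constant over $x\in s$.

### A.2 Comparison with the proof in [7]

The proof in [7] defines implementation and isolation, and shows that separation entails isolation. It then splits the aggregator class into subclasses of large and small magnitude, and removes one region at a time while maintaining approximate indifference. We need none of these steps. We analyze one exact aggregator and approximate it once, at the end.

The error in the budget of [7] arises in its Lemma 3 and the corollary that follows. A single vector of network parameters is used there for all of $\Omega_b$, but the thresholds in that vector were chosen for one particular set. Separation is also said to pass to subsets, which is not true under Definition 3.

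### A.3 Proof of Theorem 1

**Lemma 1.** *If $b\in\mathcal F$ separates $T$ and $b'\in\mathcal F$ singles out $z$ in $T$, then every score $u\circ\pi_{z,T}$ is a pointwise limit of scores in $\mathcal F_+$.*

*Proof.* Let $\tau=\min_T b$, take the first-layer units

$$p_\lambda=\sigma\big(\lambda^2(b-\tau)+\lambda\big),\qquad q_\lambda=\sigma\big(\lambda^2(b-b(z))+\lambda(b'-b'(z))\big),$$

and let $\lambda\to\infty$. Then $p_\lambda\to\mathbf 1_T$. Also $q_\lambda(z)=\frac12$, while $q_\lambda(x)$ tends to $0$ or $1$ for $x\ne z$, because $b$ or $b'$ distinguishes $x$ from $z$. So the second-layer unit $r_\lambda=\sigma(\lambda(q_\lambda-\frac14))$ satisfies $2(r_\lambda-q_\lambda)\to\mathbf 1_{\{z\}}$.

The target is an affine function of $\mathbf 1_T$ and $\mathbf 1_{\{z\}}$. It is therefore the limit of $\beta_0+\beta_1r_\lambda+L_\lambda$, for constants $\beta_0,\beta_1$ and a fixed linear combination $L_\lambda$ of $p_\lambda$ and $q_\lambda$. Use the other second-layer unit to replace $L_\lambda$ by $4\lambda\big(\sigma(L_\lambda/\lambda)-\frac12\big)$. The limit is unchanged, since $L_\lambda$ is bounded and $\sigma'(0)=\frac14$. ∎

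*Proof of Theorem 1, case 2.*

**The aggregator.** Fix $f_0\in\mathcal F_+$, and put $g_0(x,s)=M(f_0(x),f_0(s))$. Let $T_1,\dots,T_m$, in order of nonincreasing size, be the sets $T\in\Omega_B$ in which some score in $\mathcal F$ singles out $c(T)$. Choose $K>|g_0(x,s)|$ for all of the finitely many pairs with $x\in s\subseteq T_j$ for some $j$.

To $f_0$ add, for each $j$, the $k$ scores of Eq. (3) with $T=T_j$, $z=c(T_j)$ and $\gamma=2^jK$. This uses $km+1\le\ell$ scores, and we fill the remaining places with constants. Up to a term depending only on $s$, the resulting aggregator is

$$g(x,s)=g_0(x,s)+K\sum_{j=1}^m2^j\,\mathbf 1\{x=c(T_j),\ s\subseteq T_j\}.\tag{4}$$

**Its predictions.** Call $j$ *active* on $s$ if $c(T_j)\in s\subseteq T_j$. If no index is active, then $g$ predicts as $f_0$ does, by consistency. Otherwise it predicts $c(T_j)$ for the largest active $j$. That item scores above $(2^j-1)K$, and every other item scores below $K+K\sum_{1\le i<j}2^i=(2^j-1)K$. We now compare set by set.

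- **$s\in U$.** Every active $j$ has $c(T_j)=c(s)$, since $s$ is not violating. So $g$ predicts either as $f_0$ does or the most likely choice. It is at least as accurate on $s$ as $f_0$.
- **$s=T_j$.** The index $j$ is active, and no later set contains $T_j$. So $g$ predicts $c(s)$, and is at least as accurate on $s$ as every $f\in\mathcal F$.
- **Any other $s\in\Omega_B$.** No $f\in\mathcal F$ has $c(s)$ as its unique maximizer, and the choice is noiseless by identifiability. So every $f\in\mathcal F$ errs on $s$, and $g$ is no worse.

Bounding the loss by one on $V\setminus\Omega_B$ gives

$$\varepsilon(g)\le p_U\,\varepsilon(f_0\mid U)+\sum_{b\in B}p_{\Omega_b}\,\varepsilon^*(\mathcal F\mid\Omega_b)+p_{V\setminus\Omega_B}.$$

Overlaps between regions only increase the right side.

**The limit.** By Lemma 1 and the continuity of $M$, the aggregator $g$ is the pointwise limit of a sequence $g^\lambda\in\mathcal G$. If $y$ is the unique maximizer of $g$ on the finite set $s$, then it is the unique maximizer of $g^\lambda$ for all large $\lambda$. Fatou's lemma, applied to the indicators of a correct prediction, gives
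$$\varepsilon^*(\mathcal G)\le\limsup_{\lambda}\varepsilon(g^\lambda)\le\varepsilon(g).$$
Taking the infimum over $f_0$ proves Eq. (2). ∎

*Proof of Theorem 1, case 1.* Choose $f_0\in\mathcal F_+$ and, for each $b\in B$, a score $f_b\in\mathcal F$, represented in $\mathcal F_+$ by $\sigma\circ\sigma\circ f_b$. Let $w(s)$ be the unit vector that selects $f_b$ for the first $b$ with $s\in\Omega_b$, and selects $f_0$ if there is none. The error is at most
$$p_U\,\varepsilon(f_0\mid U)+\sum_{b\in B}p_{\Omega_b}\,\varepsilon(f_b\mid\Omega_b)+p_{V\setminus\Omega_B}.$$
Taking infima over the scores proves Eq. (2). ∎

Neither argument uses that $\Omega_b$ contains *all* violating sets separated by $b$, so both apply to subfamilies.

**Remark 1.** The stated budget also suffices if $w$ is an arbitrary function of the multiset of score vectors, as in Eq. (4) of [7]. A set separated by $b$ is determined by its multiset of $b$-values. So it is enough to append $\sigma\circ\sigma\circ b$ for each $b\in B$, with weight zero, for a total of $2|B|+1$ scores.

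**Remark 2.** With the ramp activation $\sigma(t)=\min\{1,\max\{0,\frac12+\frac t4\}\}$, the limits in Lemma 1 are reached at a finite $\lambda$ for each item. Case 2 then holds without continuity. For ramp networks, Theorem 2(2) therefore shows that the budget $k|\Omega_B|+1$ is optimal in general, up to a constant factor.

## Appendix B. Limits of the Bound

### B.1 Proof of Theorem 2

**The mechanisms.** Consistency is immediate. Scale invariance holds with $\Phi(\alpha)=\alpha|\alpha|$ for $M_1$ and $\Phi(\alpha)=\alpha$ for $M_2$.

For $M_1$, following [1], take the scores
$$(0,2,1),\quad(1,2,0),\quad(0,1,2),\quad(2,0,2),\quad(2,0,0).$$
Each has range $2$ and they sum to $(5,5,5)$, so all items tie on the triple. On a pair $\{x,x'\}$, the difference is $\sum_i(u_i(x)-u_i(x'))\,|u_i(x)-u_i(x')|$. This equals $2$ on $\{1,2\}$ and $0$ on the other two pairs.

For $M_2$, take $(1,2,0)$ and $(3,1,5)$. The aggregate scores on $\{1,2\}$ are $4$ and $3$. On any set containing item $3$, they all equal $5$.

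**The right side of Eq. (2).** For odd $j$, the set $s_j$ is violating, as $c(s_{j+1})=0$ shows. For even $j$ it is not, since the choice from any superset is either $0$ or lies outside $s_j$. Hence $b(x)=-x$ has $\Omega_b=\{s_j:j\text{ odd}\}$. The score $x$ is always correct on $\Omega_b$, and $-x$ is always correct on the rest of the support. All three terms vanish for $B=\{b\}$.

**The left side.** Fix an aggregator $g$. Call an odd $j$ *resolved* if $g$ is correct on both $s_j$ and $s_{j+1}$. If $R$ of the $N$ odd indices are resolved, then $\varepsilon(g)\ge(N-R)/(2N)$. It remains to bound $R$.

For $M_2$, we have $g(x,s_j)=\sum_iw_i(j)f_i(x)$ with $w_i(j)\in\{1,2\}$. The sets $f_i(s_j)$ grow with $j$, so each weight changes at most twice. If $j$ is resolved, the order of items $0$ and $j$ reverses between $s_j$ and $s_{j+1}$, so some weight changes there. Thus $R\le2\ell$, which proves part 2.

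For $M_1$ we use the following published result, which combines the o-minimality of the real exponential field [9] with uniform finiteness [3].

> **Fact.** For every first-order formula $\varphi(t,\theta)$ over $(\mathbb R,+,\cdot,<,\exp)$ there is a constant $C$ such that, for every parameter vector $\theta$, the set $\{t\in\mathbb R:\varphi(t,\theta)\}$ is a union of at most $C$ intervals. Points count as intervals.

In our instance, the scores in $\mathcal F_+$ extend to analytic functions on $\mathbb R$, all given by one such formula with varying parameters. Apply the Fact to the conditions $f_i'(t)>0$. It partitions $\mathbb R$ into at most $C_1(\ell)$ intervals, on each of which every $f_i$ is monotone.

Take one of these intervals $I$ that meets $\{1,\dots,2N\}$, and let $j_0$ be the least index in it. Let $a_i^+$ and $a_i^-$ be the maximum and minimum of $f_i$ on $s_{j_0}$. By monotonicity, every index $j\in I$ satisfies $g(j,s_j)-g(0,s_j)=\delta(j)$, where

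$$\delta(t)=\sum_{i=1}^{\ell}\big(\max\{a_i^+,f_i(t)\}-\min\{a_i^-,f_i(t)\}\big)\big(f_i(t)-f_i(0)\big).$$

By the Fact, $\{t:\delta(t)>0\}$ has at most $C_2(\ell)$ components. A resolved $j$ with $j,j+1\in I$ has $\delta(j)>0>\delta(j+1)$, so distinct such $j$ lie in distinct components. At most one index $j\in I$ has $j+1\notin I$. Hence $R\le C_1(\ell)\,(C_2(\ell)+1)$, which proves part 1. ∎

### B.2 The remaining hypotheses

**Continuity.** Use $M_2$ and the logistic class $\mathcal F_+$ in the same instance. By the Fact and analyticity, a nonconstant score takes each value at most $C$ times, for an absolute constant $C$. Its weight on $s_j$ is therefore $1$ whenever $j\ge3C$. The weight of a constant score never changes. So no $j\ge3C$ is resolved, and for large $N$, Eq. (2) fails for every $\ell$.

**Identifiability.** Let $\mathcal X=\{1,\dots,5\}$, $n=5$, $T=\{1,2,3,4\}$, $T'=\{2,3,4\}$, and $\mathcal F=\{\mathbf 1_T,\mathbf 1_{\{3\}},\mathbf 1_{\{4\}}\}$. Put $c(T)=1$. On every other set, let $c$ pick the first available item in the order $4,3,2,1,5$. Then $T\in V$ and $T'\in U$.

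Draw $T$ and $T'$ with probability $\frac12$ each. On $T'$ let $y=4$. On $T$ let $y=1$ with probability $0.6$, and $y=3$ otherwise. For $B=\{\mathbf 1_T\}$, the right side of Eq. (2) is $0.3$.

Every $f\in\mathcal F_+$ has $f(1)=f(2)$, and hence $f(T)=f(T')$. So under any mechanism, item $1$ is never the unique maximizer on $T$, and item $3$ cannot win on $T$ while item $4$ wins on $T'$. The error is therefore at least $0.5$ for every $\ell$.
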